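# Order-Optimal Regret in Distributed Kernel Bandits when the Server Sees Only Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DUETS algorithm of Pavlovic, Salgia and Zhao, $N$ agents optimize a function in an RKHS for $T$ steps, and each sends $\tilde O(\gamma_{NT})$ numbers, where $\gamma_{NT}$ is the maximal information gain. The server uses only the sum of these messages. We ask how long the messages must be when only their sum is revealed, as under secure aggregation. For Matérn kernels, the length needed for order-optimal regret jumps as the network grows. If $N\le\gamma_{NT}$, then $O(\log^3 (NT))$ bits suffice. If $N$ is polynomially larger than $\gamma_{NT}$, then $\tilde\Theta(\gamma_{NT})$ bits are necessary and sufficient whenever the centralized rate is attainable at all. The lower bound allows adaptive queries, nonlinear encodings, shared randomness and arbitrary interaction. We also determine the trade-off between regret and message length over a wide range of budgets, and show that with short messages the regret per agent stays at $T^{1/2+o(1)}$ in every larger network of polynomial size.

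## 1 Introduction

### 1.1 Distributed Kernel Bandits with Sum-Only Communication

A group of $N$ agents wishes to maximize an unknown function $f$ in a reproducing kernel Hilbert space (RKHS). At each time $t\le T$, agent $n$ picks a point $x_t^{(n)}$ and sees a noisy value of $f$ there. The group is charged the regret
$$R=\sum_{n=1}^N\sum_{t=1}^T\Big(\max f-f(x_t^{(n)})\Big).$$
A single learner making all $NT$ queries can achieve regret $\tilde O(\sqrt{NT\gamma_{NT}})$, where $\tilde O$ hides powers of $\log(NT)$. Pavlovic, Salgia and Zhao (2024) proposed DUETS to reach this rate with $\tilde O(\gamma_{NT})$ numbers communicated per agent, under a regularity assumption on the level sets of $f$.

Shared randomness gives DUETS a further property. The server already knows the query points, so it never needs an individual message. Agent $n$ uploads a vector $v_j^{(n)}$ in epoch $j$, and only $\sum_n v_j^{(n)}$ is used. This is the interface provided by secure aggregation and by all-reduce operations. We call such a policy *sum-only*.

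Is a length of $\gamma_{NT}$ necessary for a sum-only policy? A good query point can be named with $O(\log (NT))$ bits, so counting what the agents must learn gives no such bound. The agents can also divide the domain among themselves, so that each has very little to report. Any obstruction has to come from the summation itself.

### 1.2 Main Results

We answer the question for every Matérn kernel, of any smoothness $\nu$ and in any dimension $d$. Here $\gamma_{NT}\asymp(NT)^{d/(2\nu+d)}$. Let $N=\lceil T^\alpha\rceil$. The centralized rate requires $\alpha\le 1+d/\nu$, since the first step alone costs $\Omega(N)$.

| Network size | Bits per agent for regret $\tilde O(\sqrt{NT\gamma_{NT}})$ | Optimal regret with polylogarithmically many bits |
|---|---|---|
| $\alpha\le d/(2\nu)$, that is, $N\lesssim\gamma_{NT}$ | $O(\log^3T)$ | $\tilde\Theta(\sqrt{NT\gamma_{NT}})$ |
| $d/(2\nu)<\alpha\le1+d/\nu$ | $\tilde\Theta(\gamma_{NT})$ | $NT^{1/2+o(1)}$ |

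Thus the cost of DUETS can be reduced exponentially in small networks, and only by logarithmic factors in large ones. The exponent of $T$ in the cost jumps from $0$ to $d/(2\nu)$ at the threshold.

For intermediate budgets of $b$ bits, the optimal regret exceeds the centralized regret by the factor
$$1+\min\Big\{\sqrt{N/\gamma_{NT}},\ (\gamma_{NT}/b)^{\nu/(2\nu+2d)}\Big\},$$
up to logarithms, in the range given in Corollary 4.4(iv). Section 5 describes the gap that remains outside this range.

The upper bounds come from an algorithm called CHORUS (Collaborative Hierarchical Optimization Relying on Unlabeled Sums). It needs no assumption on level sets.

The lower bounds use the fact that a sum does not depend on how its terms are grouped. We may therefore regroup the agents at random after the policy is fixed, which undoes any division of labor among them. One use of this idea gives the $\tilde\Omega(\gamma_{NT})$ bound. A second turns a bandit policy into a protocol for multiparty set disjointness.

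### 1.3 Related Work

The closest work is Pavlovic et al. (2024), which improves on Li et al. (2022). Neither proves a communication lower bound. For multi-armed bandits with individually visible messages, Wang et al. (2020) split the arms among the agents and show that the total communication is $\tilde\Theta(N)$. Our local mode borrows this splitting. The lower bounds for linear bandits of Amani et al. (2023) and Salgia and Zhao (2023) scale with the dimension of the action, which is constant here. We know of no earlier per-agent lower bound of order $\gamma_{NT}$ for Matérn bandits, and of none for bandits with sum-only communication.

Secure aggregation (Bonawitz et al., 2017) is known to raise the cost of computing histograms (Chen et al., 2023) and heavy hitters (Gascón et al., 2023) of a given dataset. Finding one biased coordinate under communication constraints was studied by Shamir (2014) and Braverman et al. (2016). Our first lower bound follows their pattern of a data-processing inequality combined with the rectangle property. The exponent $\nu/(2\nu+2d)$ also appears, for $d=1$, in distributed regression (Zhu and Lafferty, 2018). In these works the machines do not choose where to sample. Our agents do, and without the sum-only restriction our bounds would be false (Section 5).

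Several tools come from elsewhere. Order-independent aggregation was studied by Feldman et al. (2010), and randomly partitioned inputs by Chakrabarti et al. (2008). Assigning each term of a low-degree expansion to a player who sees all its variables is due to Håstad and Goldmann (1991). CHORUS uses CountSketch (Charikar et al., 2002), sketches of multiscale coefficients (Gilbert et al., 2001), barycentric spanners (Awerbuch and Kleinberg, 2004), and local polynomial models (Liu et al., 2021).

## 2 Problem Formulation

Let $\mathcal X=[0,1]^d$, and let $k$ be a Matérn kernel of smoothness $\nu>0$ with $k(x,x)=1$. Its RKHS $\mathcal H_k$ is the Sobolev space $H^s(\mathcal X)$, $s=\nu+d/2$, with an equivalent norm (Wendland, 2004). Its information gain satisfies $\gamma_n\asymp n^{d/(2\nu+d)}$ (Janz et al., 2026). We take $N,T\ge2$ and write $\lambda=\log(NT)>1$. Constants $c,C$ depend only on $k$ and $d$.

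**Assumption 2.1.** $\|f\|_{\mathcal H_k}\le1$. In particular, $|f|\le1$.

**Assumption 2.2.** A query at $x$ returns $f(x)$ plus noise. The noise variables are independent, centered and $1$-sub-Gaussian.

**Definition 2.3.** A *sum-only policy* may make any number of *calls* after each time step. In a call, the server names a finite commutative semigroup $G$ with $|G|\ge2$. Every agent submits an element of $G$, and the sum is announced to all.

The *public history* consists of the time, all random coins and all past announcements. It determines whether a call is made and which $G$ is used. An agent's queries and submissions are arbitrary measurable functions of its identity, its own observations and the public history. The policy has *budget* $b\ge1$ if the sum of $\lceil\log_2|G|\rceil$ over its calls never exceeds $b$.

Each agent therefore sends and receives at most $b$ bits. An unlimited downlink would add nothing, since the server knows only the public history. The definition covers modular sums, maxima and unions. Our algorithm uses only modular sums.

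Let $R^*(N,T,b)$ be the minimax expected regret of sum-only policies with budget $b$. All our lower bounds use standard Gaussian noise.

### 2.1 Local structure of Matérn functions

Let $\mathcal P$ be the space of polynomials of degree less than $s$, and let $D=\dim\mathcal P$. For a cube $Q$, put $e_Q(f)=\inf_{p\in\mathcal P}\sup_Q|f-p|$. The next two lemmas are standard.

**Lemma 2.4.** Partition $\mathcal X$ into $K=q^d$ equal cubes $Q_1,\dots,Q_K$.

(a) Under Assumption 2.1, $\sum_i e_{Q_i}(f)^2\le CK^{-2\nu/d}$.

(b) There are functions $\psi_i\ge0$, supported inside $Q_i$ and with maximum $1$, such that $\|\sum_i\theta_i\psi_i\|_{\mathcal H_k}\le C_\psi K^{\nu/d}\|\theta\|_2$ for all $\theta\in\mathbb R^K$.

*Proof.* (a) The Sobolev embedding and the Bramble–Hilbert lemma (Dupont and Scott, 1980, including fractional $s$) give $e_Q(f)\le Cq^{-\nu}|f|_{H^s(Q)}$ after rescaling. The squared seminorms of the cubes sum to at most $|f|^2_{H^s(\mathcal X)}\le C$.

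(b) Rescale one smooth radial bump to each cube, and let $g=\sum_i\theta_i\psi_i$. The supports are disjoint, so $\|g\|_{H^r(\mathbb R^d)}\le C_rq^{r-d/2}\|\theta\|_2$ for integers $r\ge0$. Interpolate between $r=0$ and $r=\lceil s\rceil$. ∎

### 2.2 Interpolation on trimmed sets

**Lemma 2.5.** Every finite nonempty $A\subset\mathcal X$ contains at most $D$ *nodes* $z$, with polynomials $\ell_z\in\mathcal P$, such that the following holds. We have $|\ell_z|\le1$ on $A$, and the operator $Ig=\sum_zg(z)\ell_z$ satisfies $Ip=p$ on $A$ for all $p\in\mathcal P$. Consequently, if $A\subseteq Q$, then $|f-If|\le(D+1)e_Q(f)$ on $A$.

*Proof.* Fix a basis of $\mathcal P|_A$, and choose the nodes to maximize the absolute determinant of its evaluation matrix. By Cramer's rule, the Lagrange polynomials are bounded by $1$ on $A$. For the last claim, write $f-If=(f-p)-I(f-p)$. ∎

## 3 The CHORUS Algorithm

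The unit ball of $\mathcal H_k$ is uniformly Hölder continuous. We may therefore fix a grid $\mathcal U$ of size $\mathrm{poly}(NT)$ whose best point is always within $1/(NT)$ of optimal. Let $L=\lceil C\lambda\rceil$ for a large constant $C$.

Epoch $j$ lasts $T_j=2^j$ steps, and all its queries lie in an active set $\mathcal X_j$, with $\mathcal X_1=\mathcal U$. Each completed epoch produces an estimate $\hat f_j$ on $\mathcal X_j$ with a tolerance $\eta_j$. As in DUETS, the set is then trimmed:
$$\mathcal X_{j+1}=\Big\{x\in\mathcal X_j:\ \hat f_j(x)\ge\max_{\mathcal X_j}\hat f_j-2\eta_j\Big\}.\tag{1}$$
CHORUS has two modes, and runs the one with the better guarantee for the given $N,T,b$.

**Local mode.** Split $\mathcal X$ into $K=\lceil(NT)^{1/(2\nu+d)}\rceil^d$ cubes. Give each agent at most $K_1=\lceil K/N\rceil$ of them. Only the owner of $Q$ keeps track of $\mathcal X_j\cap Q$.

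The owner queries each node of this set $r=\lfloor T_j/(DK_1)\rfloor$ times and interpolates the sample means. It obtains $\hat f_j$ by clipping to $[-1,1]$ and rounding to multiples of $1/(NT)$. If $r=0$, it sets $\hat f_j=0$. The tolerance is
$$\eta_j=C\big(\sqrt{K_1L/T_j}+K^{-\nu/d}\big).$$

The agents then find the lexicographically largest pair $(\hat f_j(x),x)$ by bisection. Each bisection step sums one indicator per agent in $\mathbb Z_{N+1}$. The winning value lets every agent apply (1). The winning point lies in $\mathcal X_{j+1}$ and receives all spare queries of the next epoch.

**Sketch mode, with width $w\ge1$.** Here $\mathcal X_j$ is public, and spare queries go to any active point. Put $n_j=NT_j/(2D(D+1)L)$. If $n_j<1$, set $\hat f_j=0$. Otherwise, let $H\ge0$ be the largest integer with
$$P:=2^{dH}\le\min\big\{n_j^{d/(2\nu+d)},\ (wn_j)^{d/(2\nu+2d)}\big\}.\tag{2}$$

For each dyadic cube $Q$ of level at most $H$ that meets $\mathcal X_j$, apply Lemma 2.5 to $\mathcal X_j\cap Q$. This gives nodes $z$, polynomials $\ell_{Q,z}$ and an operator $I_Q$. For each index $\iota=(Q,z)$, define
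$$c_\iota=f(z)-(I_{Q'}f)(z),$$
where $Q'$ is the parent of $Q$, and $I_{Q'}=0$ at the root. There are at most $2DP$ indices. Each $c_\iota$ is a combination of at most $D+1$ values of $f$ on $\mathcal X_j$, with weights in $[-1,1]$.

The following is repeated $L$ times, with fresh samples and coins.

1. Query each term of each $c_\iota$ separately $r=\lfloor n_j/P\rfloor\ge1$ times. The sample means define independent unbiased estimates $\hat c_\iota$.
2. Draw public independent uniform buckets $h(\iota)\in[w]$ and signs $\xi(\iota)\in\{\pm1\}$.
3. Compute $S_a=\sum_{\iota:h(\iota)=a}\xi(\iota)\hat c_\iota$ for each $a\in[w]$.

This takes at most $NT_j$ queries in total, which are dealt to the agents in a fixed order. Each $S_a$ is linear in the rewards, so it is a sum of local shares. Agents round their shares to multiples of $1/(N^2T)$ and submit them as integers. The modulus is $\mathrm{poly}(NT)$, large enough to decode any total of magnitude at most $CNT$.

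Let $\tilde c_\iota$ be the median of the $L$ decoded values of $\xi(\iota)S_{h(\iota)}$. Set
$$\hat f_j(x)=\sum_{(Q,z):\,x\in Q}\tilde c_{Q,z}\,\ell_{Q,z}(x),\qquad
\eta_j=CL\Big(n_j^{-\frac{\nu}{2\nu+d}}+(wn_j)^{-\frac{\nu}{2\nu+2d}}+w^{-\frac{2\nu+d}{2d}}\Big).$$

> **Algorithm 1** CHORUS at agent $n$ (the server only announces sums)
>
> For $j=1,2,\dots$, until time $T$:
> 1. Make the $T_j$ queries assigned to agent $n$.
> 2. In local mode, compute $\hat f_j$ on the owned cubes and join the bisection.
> 3. In sketch mode, submit the $Lw$ shares and compute $\hat f_j$ from their sums.
> 4. Trim by (1).

## 4 Performance Analysis

Define
$$\varepsilon_0=(NT)^{-\frac{\nu}{2\nu+d}},\qquad \varepsilon_1=(bNT)^{-\frac{\nu}{2\nu+2d}},\qquad \varepsilon_2=b^{-\frac{2\nu+d}{2d}}.$$
The centralized regret is $NT\varepsilon_0\asymp\sqrt{NT\gamma_{NT}}$. In the sketch, $\varepsilon_1$ accounts for the noise of colliding coefficients and $\varepsilon_2$ for their signal.

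**Theorem 4.1.** If $b\ge C\lambda^3$, CHORUS can be run with budget $b$ and expected regret
$$\tilde O\Big(N+NT\big[\varepsilon_0+\min\{T^{-1/2},\ \varepsilon_1+\varepsilon_2\}\big]\Big).$$

**Theorem 4.2.** For every $b\ge1$,
$$R^*(N,T,b)\ge c\Big(N+NT\big[\varepsilon_0+\lambda^{-1}\min\{T^{-1/2},\ \varepsilon_1\}\big]\Big).$$

**Theorem 4.3.** For every $b\ge1$ and every integer $m\ge3$,
$$R^*\ge cNT\min\{T^{-1/2}N^{-1/4},\ \varepsilon_2\},\qquad R^*\ge c_mNT\min\{T^{-1/2}N^{-1/(2m)},\ \varepsilon_2^2\}.$$

**Corollary 4.4.** Fix $\alpha>0$, let $N=\lceil T^\alpha\rceil$, and let $T\to\infty$.

(i) If $\alpha\le d/(2\nu)$, a budget of $O(\log^3T)$ gives regret $\tilde O(\sqrt{NT\gamma_{NT}})$.

(ii) If $d/(2\nu)<\alpha\le1+d/\nu$, a budget of $\tilde\Theta(\gamma_{NT})$ is necessary and sufficient for this regret.

(iii) If $\alpha>d/(2\nu)$ and $C\lambda^3\le b\le T^{d/(4\nu+2d)}$, then $R^*=NT^{1/2+o(1)}$.

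(iv) Let $b\ge C\lambda^3$. Theorems 4.1 and 4.2 agree up to logarithms if
$$\alpha\le\frac{d(\nu+d)}{\nu(2\nu+d)}\qquad\text{or}\qquad b\ge(NT)^{\nu d/(2\nu^2+2\nu d+d^2)}.$$

The threshold is explained by the relations
$$T^{-1/2}/\varepsilon_0\asymp\sqrt{N/\gamma_{NT}},\qquad \varepsilon_1/\varepsilon_0\asymp(\gamma_{NT}/b)^{\nu/(2\nu+2d)}.\tag{3}$$
When $N\le\gamma_{NT}$, one agent can measure $f$ at a point to accuracy about $\varepsilon_0$, so it can discard a region on its own. When $N\gg\gamma_{NT}$, no agent knows whether its data matter until they have been added to those of others.

The transition has polylogarithmic width. Suppose a policy has regret at most $F\sqrt{NT\gamma_{NT}}$ and $N\ge CF^2\lambda^2\gamma_{NT}$. Then Theorem 4.2 and (3) force $b\ge c\,\gamma_{NT}/(F\lambda)^{2+2d/\nu}$.

*Outline of the proofs.* Each theorem rests on one lemma. Theorem 4.1 follows by summing the tolerances over the epochs.

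**Lemma 4.5.** In either mode, with probability at least $1-1/(NT)$, we have $|\hat f_j-f|\le\eta_j$ on $\mathcal X_j$ for all completed epochs $j$.

Theorem 4.2 follows from the difficulty of finding a single bump.

**Lemma 4.6.** There is an absolute constant $c_0>0$ with the following property. Let $\psi_1,\dots,\psi_K$ be as in Lemma 2.4, and suppose that $\epsilon>0$ and
$$K\le N,\qquad \lambda\le c_0K,\qquad \lambda^2T\epsilon^2\le c_0,\qquad \lambda\, bNT\epsilon^2\le c_0K^2.$$
For every sum-only policy with budget $b$, there is an $i$ such that, for $f=\epsilon\psi_i$, we have $R\ge NT\epsilon/2$ with probability at least $1/2$.

Theorem 4.3 uses a simulation by players none of whom knows $f$.

**Lemma 4.7.** For every $m\ge2$ there is $c'_m\in(0,1)$ with the following property. Let $g_1,\dots,g_m:\mathcal X\to[0,\delta]$ be measurable, where $N(T\delta^2)^m\le c'_m$. Suppose that player $j\in[m]$ knows all these functions except $g_j$. With public coins and $mb$ broadcast bits, the players can simulate any sum-only policy with budget $b$, each agent being run by one player. The joint law of the simulated queries is within total variation $1/10$ of their law under $f=g_1+\dots+g_m$.

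Appendix A contains the complete proofs.

## 5 Discussion

**The cost is caused by summation.** Suppose that the server can read individual messages, and that $N>K$ in local mode. Give each cube to a team of $\lfloor N/K\rfloor$ agents, who pool their at most $D$ quantized sample means through the server in each epoch. The same analysis applies with $\eta_j=C(\sqrt{KL/(NT_j)}+K^{-\nu/d})$ once $T_j\ge D$. It gives regret $\tilde O(N+\sqrt{NT\gamma_{NT}})$ with $O(\lambda^3)$ bits per agent. Corollary 4.4(ii) is therefore an exponential separation between individual messages and sums.

**What remains open.** We have not determined $R^*$ for every triple $(N,T,b)$. A polynomial gap is possible only when $\varepsilon_1<\min\{\varepsilon_2,T^{-1/2}\}$ and $\varepsilon_2>T^{-1/2}N^{-1/4}$. The square in $\varepsilon_2^2$ comes from the $\Omega(\sqrt K)$ bound for multiparty disjointness. A linear bound for each fixed number of players would, by the same reduction, make Theorem 4.1 tight up to $T^{o(1)}$ for all polynomial $N$.

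## Appendix A

We first derive the main results from Lemmas 4.5–4.7, and then prove the lemmas.

### A.1 Proof of Theorem 4.1

On the event of Lemma 4.5, rule (1) never removes the best grid point $x^\circ$. Moreover, every $x\in\mathcal X_{j+1}$ satisfies $f(x)\ge f(x^\circ)-4\eta_j$. Discretization and the failure event add at most $3$ to the expected regret. Hence
$$\mathbb E R\le3+4N+8N\sum_{j:\,T_j\le T}T_j\eta_j.$$
Each term of $T_j\eta_j$ grows geometrically in $j$.

In local mode, $K_1\le1+K/N$. The bound is therefore
$$\tilde O\big(N\sqrt T+\sqrt{NKT}+NTK^{-\nu/d}\big)=\tilde O\big(N\sqrt T+NT\varepsilon_0\big).$$
There are $O(\lambda)$ epochs, each with $O(\lambda)$ calls of $O(\lambda)$ bits.

Sketch mode uses $O(w\lambda^3)$ bits. With $w=\lfloor b/(C\lambda^3)\rfloor$, the bound is $\tilde O(N+NT(\varepsilon_0+\varepsilon_1+\varepsilon_2))$. Take the better mode. ∎

### A.2 Proof of Theorem 4.2

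The queries at time $1$ do not depend on $f$. Two disjoint bumps of constant height therefore give $R^*\ge cN$. This also proves the theorem when $NT$ is bounded.

Scarlett et al. (2017) show that a single learner making $n$ queries with Gaussian noise has minimax regret $\Omega(n^{(\nu+d)/(2\nu+d)})$ on the Matérn unit ball. Such a learner can simulate all the agents, so $R^*\ge cNT\varepsilon_0$.

Now let $\epsilon=c_1\lambda^{-1}\min\{T^{-1/2},\varepsilon_1\}$ with $c_1$ small, and let $K=\lfloor(C_\psi\epsilon)^{-1/\nu}\rfloor^d$. Then $\|\epsilon\psi_i\|_{\mathcal H_k}\le1$. Also $K\asymp\epsilon^{-d/\nu}$, with constants independent of $c_1$.

If $K>N$, then $NT\epsilon^2\le N<C\epsilon^{-d/\nu}$. Thus $\epsilon\le C\varepsilon_0$, and the centralized bound suffices.

If $K\le N$, we have
$$K\ge c\,c_1^{-d/\nu}(NT)^{\frac d{2\nu+2d}},\qquad \lambda^2T\epsilon^2\le c_1^2,\qquad \frac{\lambda bNT\epsilon^2}{K^2}\le C\lambda\Big(\frac{\epsilon}{\varepsilon_1}\Big)^{2+2d/\nu}\le Cc_1^2.$$
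For small $c_1$, Lemma 4.6 applies and gives $R^*\ge NT\epsilon/4$. ∎

### A.3 Proof of Theorem 4.3

In $m$-party disjointness, the inputs are $z^1,\dots,z^m\in\{0,1\}^K$, and player $j$ sees all but $z^j$. The players must decide whether some *common* index $i$ has $z_i^j=1$ for all $j$. With public coins and error $1/3$, this needs $\Omega(K)$ bits for $m=2$ (Kalyanasundaram and Schnitger, 1992). It needs $\Omega(\sqrt K/(m2^m))$ bits for general $m$ (Sherstov, 2014).

Choose $K=q^d$ so that more than $mb+\lceil\log_2K\rceil+2$ bits are needed. We can take $K\le Cb$ for $m=2$, and $K\le C_mb^2$ for $m\ge3$. Put
$$\delta=\min\Big\{T^{-1/2}(c_m'/N)^{1/(2m)},\ \frac{K^{-(2\nu+d)/(2d)}}{mC_\psi}\Big\},\qquad g_j=\delta\sum_iz_i^j\psi_i.$$
By Lemma 2.4(b), $f=\sum_jg_j$ has norm at most $1$.

Suppose a policy has expected regret at most $NT\delta/10$ on all such $f$. If a common index exists, then $\max f=m\delta$, while $f\le(m-1)\delta$ outside the cubes of common indices. A uniformly random one of the $NT$ queries thus lies in such a cube with probability at least $9/10$.

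The players run the simulation of Lemma 4.7 and pick a random agent and time. The player running that agent announces the index of the queried cube. Two more bits verify whether this index is common. The protocol never accepts wrongly, and it finds a common index with probability at least $4/5$ when one exists. This contradicts the choice of $K$, so $R^*\ge NT\delta/10$. ∎

### A.4 Proof of Corollary 4.4

Parts (i) and (ii) follow from Theorems 4.1 and 4.2 together with (3). Here we use that $N=O(NT\varepsilon_0)$ for $\alpha\le1+d/\nu$, and that $b\asymp\gamma_{NT}$ gives $\varepsilon_2\asymp(NT)^{-1/2}\le\varepsilon_0$.

In (iii), we have $\varepsilon_0\le T^{-1/2}\le\varepsilon_2^2$. Apply Theorem 4.1, and Theorem 4.3 with arbitrarily large fixed $m$.

For (iv), it suffices to show that $\varepsilon_1\ge c\min\{T^{-1/2},\varepsilon_2\}$. The ratio $\varepsilon_2/\varepsilon_1$ decreases in $b$ and equals $1$ at the stated power of $NT$. This handles the second condition. Under the first, let $b_1=T^{d/\nu}/N\ge cT^{d/(2\nu+d)}$. For $b\le b_1$, we have $\varepsilon_1\ge T^{-1/2}$. At $b=b_1$, we have $\varepsilon_2\le CT^{-1/2}=C\varepsilon_1$, and $\varepsilon_2\le C\varepsilon_1$ persists for larger $b$. ∎

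### A.5 Proof of Lemma 4.5

Condition on the history before epoch $j$. In the cases where the algorithm sets $\hat f_j=0$, we have $\eta_j\ge1$ and there is nothing to prove.

*Local mode.* Each sample mean is within $\sqrt{2L/r}$ of its expectation, except with probability $2e^{-L}$. Also $r\ge T_j/(2DK_1)$. By Lemmas 2.4(a) and 2.5, the error of $\hat f_j$ is then at most
$$D\sqrt{2L/r}+CK^{-\nu/d}+1/(NT)\le\eta_j.$$
Take a union bound over the at most $NT$ sample means of the run.

*Sketch mode.* At a non-root index, Lemma 2.5 gives $|c_{Q,z}|\le(D+1)e_{Q'}(f)$. By Lemma 2.4(a), the squares of the level-$l$ coefficients sum to at most $C2^{-2\nu l}$. This also holds for $l=0$, since $|f|\le1$.

Let $l_1\ge0$ be the least integer with $2D2^{dl_1}>w/10$. Call an index *coarse* if its level is less than $l_1$, and *fine* otherwise. There are at most $w/10$ coarse indices, and $\sum_{\text{fine}}c_\iota^2\le Cw^{-2\nu/d}$.

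Fix $\iota$ and one repetition. With probability at least $9/10$, no other coarse index shares the bucket of $\iota$. In that case $\xi(\iota)S_{h(\iota)}-c_\iota$ equals
$$Z=\hat c_\iota-c_\iota+\sum_{\text{fine }\iota'\ne\iota}\xi(\iota)\xi(\iota')\mathbf 1\{h(\iota')=h(\iota)\}\,\hat c_{\iota'}.$$
Every estimate has variance at most $(D+1)/r\le CP/n_j$, and the signs cancel all cross terms. Thus
$$\mathbb EZ^2\le\sigma^2:=C\Big(\frac P{n_j}+\frac{P^2}{wn_j}+w^{-1-2\nu/d}\Big).$$
By Chebyshev's inequality, the repetition has error at most $\sqrt{10}\,\sigma$ with probability at least $4/5$. On this event $|S_{h(\iota)}|\le D+1+\sqrt{10}\,\sigma=O(NT)$. So there is no wraparound, and rounding adds at most $1/(NT)$.

By Hoeffding's inequality, the median has the same accuracy except with probability $e^{-0.18L}$. Take a union bound over the at most $NT$ indices of the run.

Since $I_{Q'}f\in\mathcal P$, we have $\sum_zc_{Q,z}\ell_{Q,z}=I_Qf-I_{Q'}f$ on $\mathcal X_j\cap Q$. With exact coefficients, the formula for $\hat f_j(x)$ therefore telescopes to $I_Qf(x)$, where $Q$ is the level-$H$ cube containing $x$. Hence
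$$|\hat f_j(x)-f(x)|\le D(H+1)\Big(\sqrt{10}\,\sigma+\frac1{NT}\Big)+CP^{-\nu/d}.$$
By (2), the maximality of $H$, and $H+1=O(L)$, this is at most $\eta_j$. ∎

### A.6 Proof of Lemma 4.6

**An embedding in continuous time.** This construction is also used in A.7. Condition on the coins, so that the policy is deterministic. Order the queries by time and then by agent, and give the $r$-th query the slot $(r-1,r]$. Write $x_u$ and $n_u$ for the point and the agent of the slot containing $u$.

Under $\mathbb P_0$, let $W$ be a Brownian motion on $[0,NT]$, and use $W_r-W_{r-1}$ as the $r$-th reward. The process $x_u$ is predictable. Let $\mathcal E$ denote the stochastic exponential. By Girsanov's theorem, the measure $\mathbb P_f$ with density $\mathcal E(\int f(x_u)\,dW_u)_{NT}$ describes the policy run on $f$ with Gaussian noise.

We will use that a continuous martingale $Z$, with $Z_0=0$ and quadratic variation at most $V$, satisfies
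$$\mathbb Ee^{Z_{NT}}\le e^{V/2},\qquad \mathbb P(\sup|Z|\ge a)\le2e^{-a^2/(2V)}.\tag{4}$$

**Step 1: random teams.** Let $J=\lceil N/K\rceil\le2N/K$. Assign the agents to $J$ teams uniformly, independently of each other and of $W$. Put $t_0=210\lambda T$ and $\rho=\epsilon^2t_0\le210c_0/\lambda$.

For cube $i$ and team $j$, consider
$$\mathcal E\Big(\int\mathbf 1\{n_u\in\text{team }j\}\,\epsilon\psi_i(x_u)\,dW_u\Big).$$
Stop it when it leaves $(1/2,2)$, or when the slot time spent by team $j$ in $Q_i$ reaches $t_0$. Let $Y_{ij}$ be its final value. Let $B_{ij}$ be the event that it is stopped, and let $B_i=\bigcup_jB_{ij}$.

These stopped martingales lie in $[1/2,2]$ and have quadratic variation at most $4\rho$. They are pairwise orthogonal, because their integrands have disjoint supports.

Write $\mathbb P_i=\mathbb P_{\epsilon\psi_i}$. Off $B_i$, we have $d\mathbb P_i/d\mathbb P_0=\prod_jY_{ij}$. Also off $B_i$, at most $Jt_0\le420c_0NT\le NT/2$ queries fall in $Q_i$, so the regret for $\epsilon\psi_i$ is at least $NT\epsilon/2$.

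Given $W$, all but a $1/100$ fraction of the cubes receive at most $100NT/K\le100JT$ queries. For such a cube, the count of team $j$ divided by $T$ is a sum of independent $[0,1]$ variables with total mean at most $100$. It reaches $210\lambda$ with probability at most $e^{200-210\lambda}$. We bound the exits from $(1/2,2)$ by (4). Since $J\le e^\lambda$, the average of $\mathbb P_0(B_i)$ over $i$ and the assignment is at most
$$\frac1{100}+e^{\lambda}\big(e^{200-210\lambda}+2e^{-1/(32\rho)}\big)\le\frac1{40}\tag{5}$$
for small $c_0$. From now on, fix the assignment.

**Step 2: the team transcript.** Let $\Pi$ list the sum of each nonempty team at each call. By commutativity and associativity, $\Pi$ determines all the announcements. It takes at most $2^{Jb}$ values.

For a value $\pi$, run each team in isolation, feeding it the announcements dictated by $\pi$. By induction over the calls, $\Pi=\pi$ holds exactly when every isolated team produces its own entries of $\pi$. On this event the isolated runs coincide with the true run.

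Different isolated teams use independent increments of $W$. Therefore, under $\mathbb P_0$ and given $\Pi$, the pairs $(Y_{ij},\mathbf 1_{B_{ij}})$, $j\in[J]$, are independent.

**Step 3: the information in $\Pi$.** Let $U_{ij}=\mathbb E_0[Y_{ij}\mid\Pi]-1\in[-1/2,1]$. For a deterministic $\theta\in\mathbb R^{K\times J}$, Jensen's inequality, orthogonality and (4) give
$$\mathbb P_0(\Pi=\pi)\,e^{\langle\theta,U(\pi)\rangle}\le\mathbb E_0e^{\langle\theta,Y-1\rangle}\le e^{2\rho\|\theta\|^2}.$$
Taking $\theta=U(\pi)/(4\rho)$ yields $\|U(\pi)\|^2\le8\rho\log(1/\mathbb P_0(\Pi=\pi))$. Put $V_i=\sum_j\mathbb E_0U_{ij}^2$. The entropy of $\Pi$ is at most $Jb$, so
$$\frac1K\sum_iV_i\le\frac{8\rho Jb}{K}\le\frac{3360\,\lambda bNT\epsilon^2}{K^2}\le3360c_0.\tag{6}$$

**Step 4: combining the teams.** For $j\ne j'$, Step 2 and orthogonality give
$$\mathbb E_0U_{ij}U_{ij'}=\mathbb E_0(Y_{ij}-1)(Y_{ij'}-1)=0.$$
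Let $A_i=\prod_j(1+U_{ij})$. Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, we have $A_i\ge1+\sum_jU_{ij}-\sum_jU_{ij}^2$. Hence
$$\mathbb E_0(1-A_i)_+\le\sqrt{V_i}+V_i.$$

Let $p_{ij}=\mathbb P_0(B_{ij}\mid\Pi)$ and $p_i=\mathbb P_0(B_i\mid\Pi)=1-\prod_j(1-p_{ij})$. Then
$$\mathbb E_0[Y_{ij}\mathbf 1_{B_{ij}^c}\mid\Pi]\ge1+U_{ij}-2p_{ij}\ge(1+U_{ij})(1-4p_{ij}).$$
If $p_i\le1/8$, then every $p_{ij}\le1/8$ and $\sum_jp_{ij}\le-\log(1-p_i)\le2p_i$. In that case $\prod_j(1-4p_{ij})\ge1-8p_i$. Using Step 2 again,
$$\mathbb P_i(B_i^c)=\mathbb E_0\prod_j\mathbb E_0[Y_{ij}\mathbf 1_{B_{ij}^c}\mid\Pi]\ \ge\ \mathbb E_0\big[A_i(1-8p_i)_+\big]\ \ge\ 1-\sqrt{V_i}-V_i-8\,\mathbb P_0(B_i).$$

Average over $i$, the assignment and the coins. By (5) and (6),
$$\frac1K\sum_i\mathbb P_i(R\ge NT\epsilon/2)\ge\frac45-\sqrt{3360c_0}-3360c_0\ge\frac12$$
for small $c_0$. ∎

### A.7 Proof of Lemma 4.7

Use the embedding of A.6, and put $\tau=T\delta^2\le1$. All functions below are evaluated at $x_u$.

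**Step 1: expanding one agent's likelihood.** Fix an agent $n$, and let $dW^n=\mathbf 1\{n_u=n\}\,dW$. For $S\subseteq[m]$, define
$$g_S=\sum_{j\in S}g_j,\qquad \Lambda_S=\mathcal E\Big(\int g_S\,dW^n\Big),\qquad \Delta_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\Lambda_{S'}.$$
Then $\Delta_\emptyset=1$, and $\Delta_S(0)=0$ for $S\neq\emptyset$. For $j\in S$, the terms of $\Delta_S$ with $j\in S'$ sum to $\Delta_S+\Delta_{S\setminus j}$. Hence
$$d\Delta_S=\Big(g_S\Delta_S+\sum_{j\in S}g_j\Delta_{S\setminus j}\Big)dW^n.\tag{7}$$

Let $\mathbb P^n$ be the law in which agent $n$ sees pure noise and all other agents see $f$. Under $\mathbb P^n$, the process $W^n$ is a martingale with total quadratic variation $T$. Itô's isometry, Gronwall's inequality and induction on $|S|$ give
$$\mathbb E^n\Delta_S(u)^2\le C_m\tau^{|S|}\quad\text{for all }u.\tag{8}$$
The density process of $\mathbb P_f$ with respect to $\mathbb P^n$ is $\Lambda_{[m]}$.

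**Step 2: a likelihood for each player.** Let $\mathcal S_j$ be the family of proper subsets of $[m]$ whose least missing element is $j$. Put $\omega=1/(m2^m)$. Let $M_j^n$ be the process
$$1+m\sum_{S\in\mathcal S_j}(-1)^{m-1-|S|}(\Lambda_S-1),$$
stopped when $|\Lambda_S-1|$ first reaches $\omega$ for some $S\in\mathcal S_j$.

This is a $\mathbb P_0$-martingale with values in $[1/2,3/2]$, and its integrand is bounded by $C_m\delta$. Player $j$ can compute it from the queries and path of agent $n$, because it does not involve $g_j$.

Let $\bar M^n=\frac1m\sum_jM^n_j$, and define $\beta$ on the slots of agent $n$ by $d\bar M^n=\beta\bar M^n\,dW^n$. Then $|\beta|\le C_m\delta$. Let $\zeta$ be the first time that $|\Lambda_S-1|=\omega$ for some $S\subseteq[m]$.

The signs $(-1)^{m-1-|S|}$ sum to $1$ over the proper subsets of $[m]$. So $\bar M^n=\Lambda_{[m]}-\Delta_{[m]}$ before $\zeta$. By (7),
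$$\beta-f=-\frac1{\bar M^n}\sum_jg_j\Delta_{[m]\setminus j}\qquad\text{before }\zeta.\tag{9}$$

**Step 3: the simulation.** Assign each agent $n$ to an independent uniform player $j_n$. In a slot $(r-1,r]$ of agent $n$, this player draws the path increment from Wiener measure reweighted by $M^n_{j_n}(r)/M^n_{j_n}(r-1)$. At each call, every player with at least one agent broadcasts the sum of its agents' submissions. This determines the announcement and uses at most $mb$ bits in all.

Given the assignment, $W$ has density $\prod_nM^n_{j_n}(NT)$ with respect to $\mathbb P_0$. By commutativity, the announcements are functions of $W$ that do not depend on the assignment. The same is then true of every $M_j^n$. Averaging over the assignment, the simulated law $\bar{\mathbb P}$ has density
$$\prod_n\bar M^n(NT)=\mathcal E\Big(\int\beta\,dW\Big)_{NT}.$$

**Step 4: accuracy.** Girsanov's theorem gives
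$$\mathrm{KL}(\mathbb P_f\,\|\,\bar{\mathbb P})=\frac12\int_0^{NT}\mathbb E_f\big(\beta_u-f(x_u)\big)^2du.$$
Fix $u$ in a slot of agent $n$. Up to time $\zeta$, we have $\Lambda_{[m]}\le2$. By (8) and (9), the event $\{u<\zeta\}$ therefore contributes at most $C_m\delta^2\tau^{m-1}$ to the integrand.

On the complementary event, $(\beta-f)^2\le C_m\delta^2$. By (4),
$$\mathbb P_f(\zeta\le u)\le2\,\mathbb P^n(\zeta\le u)\le2^{m+2}e^{-\omega^2/(8m^2\tau)}\le C_m\tau^{m-1}.$$
Thus the divergence is at most $C_mNT\delta^2\tau^{m-1}=C_mN\tau^m$. For small $c_m'$, Pinsker's inequality bounds the total variation by $1/10$. This holds for every value of the policy's coins, and hence on average. ∎
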